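\documentclass[11pt]{article}
\usepackage{amsthm,mathtools,amssymb,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cM}{\mathcal M}\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}\newcommand{\cL}{\mathcal L}
\newcommand{\sM}{\mathsf M}\newcommand{\sD}{\mathsf D}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\re}{Re}

\title{Exact Rates of Optimistic and Historical Gradient Methods:\\
\Large Frequency-Domain Analysis with Auxiliary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anagnostides and Panageas (2021) gave a linear convergence bound for Optimistic Gradient Descent (OGD) on $\mu$-strongly monotone, $1/L$-co-coercive operators. With $\kappa=L/\mu$, their bound is $1-1/(6\kappa)$ at best. We show that for every $\kappa>1$ and every learning rate $\eta\le 2/(3(L+\sqrt{\mu L}))$, the worst-case rate is exactly $\frac12-\eta\mu+\sqrt{\frac14+\eta^2\mu^2}$. For all other stable learning rates we determine it to within $\eta^2\mu^2$, which gives the best rate $1-2/(3\kappa)+O(\kappa^{-2})$. Some restriction on exactness is necessary: on an interval of learning rates, a nonlinear planar operator is strictly slower than every linear one. The exact formula also holds without co-coercivity, for $L$-Lipschitz operators and $\eta\le1/(\sqrt3L+3\mu)$.

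The proofs use frequency-domain constraints derived from points that the algorithm never visits; pairwise inequalities between iterates provably do not suffice. The approach also gives the exact rate of every stable, nondegenerate finite-memory method on co-coercive problems with large $\kappa$. As a consequence, the optimal rate of such methods is $1-(2+o(1))/\kappa$, and one step of memory is enough to attain it.
\end{abstract}

\section{Introduction}

Many algorithms for min-max optimization seek the zero of a monotone operator $F$ by combining its most recent values. The best known of these ``historical'' methods is Optimistic Gradient Descent \cite{popov,disz}:
\begin{equation}\label{eq:ogd}
x_{k+1}=x_k-2\eta F(x_k)+\eta F(x_{k-1}).
\end{equation}
Anagnostides and Panageas \cite{ap} studied such methods through their transfer functions. Their main result on OGD \cite[Theorem 3.5]{ap} concerns $\mu$-strongly monotone, $1/L$-co-coercive operators. It states that for $\eta=\frac{2}{3L}(1-\epsilon)$, $\epsilon\in(0,1)$, the iterates converge with rate
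\begin{equation}\label{eq:ap}
1-\tfrac23\epsilon(1-\epsilon)\kappa^{-1},\qquad \kappa=L/\mu.
\end{equation}
The range of learning rates is sharp, but \eqref{eq:ap} is slower than what occurs on linear operators. This leads to the following question:
\begin{quote}
\emph{What is the true worst-case rate of a historical method on nonlinear operators, and when does it coincide with the rate on linear ones?}
\end{quote}

\paragraph{Our Contributions.} On the scalar operator $\eta F(x)=wx$, the characteristic roots of \eqref{eq:ogd} are $r_+(w)$ and $-r_-(w)$, where
\[
r_\pm(w)=\sqrt{\tfrac14+w^2}\pm\left(\tfrac12-w\right).
\]
Hence the worst-case rate $\rho^*$ is at least $\rho=\max\{r_+(\eta\mu),r_-(\eta L)\}$. Our main result, Theorem~\ref{thm:main}, shows that
\[
\rho^*=r_+(\eta\mu)\qquad\text{whenever}\qquad \eta\le\frac{2}{3(L+\sqrt{\mu L})},
\]
and that $\rho^*<\rho+\eta^2\mu^2$ for all $\eta<2/(3L)$. It also gives a necessary and sufficient condition for $\rho^*=r_-(\eta L)$. These bounds strictly improve \eqref{eq:ap} for every $\epsilon$ and $\kappa$. Near the learning rate at which $r_+(\eta\mu)=r_-(\eta L)$, we prove that $\rho^*>\rho$, so linear analysis gives the wrong answer there. We do not determine the exact value between the two exact regimes. That interval has relative length $O(\kappa^{-1/2})$, and on it our bounds differ by $O(\kappa^{-2})$.

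We extend this result in two directions. Theorem~\ref{thm:lip} replaces co-coercivity by Lipschitz continuity, and so covers all smooth strongly convex-strongly concave games. Theorem~\ref{thm:hist} gives the exact rate of general historical methods for large $\kappa$, and Theorem~\ref{thm:opt} deduces the optimal constant. Table~\ref{tab} summarizes the consequences. All results concern unconstrained problems.

\paragraph{Technical Overview.} A proof of the exact rate must be tight on $F=\mu I$. On this operator, co-coercivity holds strictly between any two distinct points. Yet some such upper bound on $F$ must be used, since otherwise OGD can diverge. Proposition~\ref{prop:barrier} turns this observation into an obstruction for all pairwise analyses.

We avoid the obstruction by comparing $(x_{k+1},F(x_{k+1}))$ with $\rho\,(x_k,F(x_k))$, where the solution is at the origin. These pairs coincide on the extremal trajectory. The second need not lie on the graph of $F$, but an auxiliary point shows that the resulting error is controlled by the slack in strong monotonicity, which also vanishes for $\mu I$. For OGD, the frequency-domain inequality then reduces to the positivity of a concave quadratic, so only two frequencies need to be checked. Large learning rates are handled by applying the same idea to $F^{-1}$.

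\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\toprule
Method and class & Earlier & This work\\
\midrule
Tuned OGD, co-coercive & $1/6$ \cite{ap} & $2/3$\\
Generalized OGD, $(\alpha,\beta)=(\frac1L,\frac{\epsilon}{2L})$, co-coercive & $\epsilon(1-\epsilon)/2$ \cite{ap} & $(1+\epsilon)/2$\\
Best historical method, co-coercive & in $[1/2,2]$ & $2$\\
Tuned OGD, Lipschitz & $1/2$ (a variant \cite{kll}) & $1/\sqrt3$\\
\bottomrule
\end{tabular}
\caption{The constant $C$ in the rate $1-(C+o(1))/\kappa$. The last column is exact. In the third row, $1/2$ is attained by Gradient Descent and the limit $2$ is from \cite{azizian}.}
\label{tab}
\end{table}

\paragraph{An illustrative example.} Identify $\R^2$ with $\mathbb C$, and let $F$ be multiplication by
\begin{equation}\label{eq:corner}
w_\mu=\mu+i\sqrt{\mu(L-\mu)}.
\end{equation}
This operator is $\mu$-strongly monotone and $1/L$-co-coercive, and Gradient Descent with $\eta=1/L$ has rate $\sqrt{1-1/\kappa}$ on it. It violates the sector bound $\|F(x)-\frac{L+\mu}2x\|\le\frac{L-\mu}2\|x\|$, on which the small gain argument of \cite{ap} rests. That argument therefore covers only the operators that satisfy the sector bound, such as gradients. We do not use this bound. In particular, our results confirm that \eqref{eq:ap} is valid on the whole class for which it was stated.

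\paragraph{Related Work.} Three lines of work are closest to this paper.

\paragraph{Rates of Optimistic Methods.} For strongly monotone Lipschitz operators, Gidel et al.\ \cite{gidel} obtained the factor $1-1/(4\kappa)$ for the squared distance; see also \cite{mop}. Kotsalis, Lan and Li \cite{kll} obtained $\kappa/(\kappa+1)$, again for the squared distance, with a $\mu$-dependent extrapolation weight and allowing constraints. Shehu \cite{shehu} identifies $1/(\sqrt3L)$ as the step-size threshold of the reflected gradient method on affine monotone operators. Azizian et al.\ \cite{azizian} and Shugart and Altschuler \cite{sa} derive lower bounds from the spectra of linear operators. In convex minimization, Pokutta and Stellato \cite{ps} recently characterized the exact asymptotic rate of Nesterov's method. We know of no earlier proof of the exact rate of OGD on either of our nonlinear classes.

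\paragraph{Control-Theoretic Analyses.} The framework of \cite{ap} builds on Hu and Lessard \cite{hl}. Our stability criterion is a version of the theorem of Megretski and Rantzer \cite{mr} on integral quadratic constraints, with exponential weights as in \cite{blr}. Zhang et al.\ \cite{zblg} computed numerical rate bounds for OGD from pairwise inequalities involving consecutive iterates and the solution.

\paragraph{Beyond Pairwise Inequalities.} Ryu et al.\ \cite{ryu} showed that pairwise inequalities do not characterize the finite restrictions of monotone Lipschitz operators. Rubbens, Hendrickx and Taylor \cite{rht} derived stronger inequalities for such classes by requiring extension to an additional point; see also \cite{kgk}. Lemma~\ref{lem:three} follows this principle, and its first step is the transportation formula of Burachik, Sagastiz\'abal and Svaiter \cite{bss}. Our contribution is its use in the frequency domain to obtain exact rates.

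\section{Preliminaries}

Throughout, $0<\mu<L$ and $F:\R^d\to\R^d$, with $d$ arbitrary. Consider the quadratic forms
\[
\cM(x,g)=\langle g,x\rangle-\mu\|x\|^2,\qquad \cD(x,g)=\|g-cx\|^2-R^2\|x\|^2 .
\]

\begin{definition}[Operator Classes]
Suppose that for all $x,y\in\R^d$,
\begin{equation}\label{eq:pair}
\cM(x-y,F(x)-F(y))\ge0,\qquad \cD(x-y,F(x)-F(y))\le0.
\end{equation}
If $c=R=L/2$, we write $F\in\cC(\mu,L)$; these operators are strongly monotone and co-coercive. If $c=0$ and $R=L$, we write $F\in\cL(\mu,L)$; these are strongly monotone and Lipschitz.
\end{definition}

Both classes are convex, contain $\mu I$, and consist of $L$-Lipschitz maps. A continuous strongly monotone map of $\R^d$ is a bijection, so $F$ has a unique zero, which we place at the origin. Directly from the definition,
\begin{equation}\label{eq:inv}
F\in\cC(\mu,L)\iff F^{-1}\in\cC(1/L,1/\mu).
\end{equation}

\begin{definition}[Historical Method]
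Let $A$ and $N$ be coprime real polynomials, with $A$ monic of degree $T>\deg N$ and $A(1)=0$. The associated method starts from arbitrary $x_0,\dots,x_{T-1}$ and follows the recursion $A(S)x=N(S)g$, where $g_k=F(x_k)$ and $(Sx)_k=x_{k+1}$. Its transfer function is $K=N/A$.
\end{definition}

\begin{definition}[Worst-Case Rate]
The rate $\rho^*$ of a method on a class is the infimum of the $r>0$ for which there is a constant $C$ such that $\|x_k\|\le Cr^k\max_{j<T}\|x_j\|$ for all $k$, all dimensions, all operators in the class, and all initial points.
\end{definition}

If multiplication by $w\in\mathbb C$ belongs to the class, then every root $z$ of $A-wN$ gives a trajectory $x_k=z^k$, and hence $\rho^*\ge|z|$.

\subsection{Tools from Nonlinear Control Theory}

A \emph{constraint} is a real linear combination $\sigma_k$ of inner products among $x_k,\dots,x_{k+n},g_k,\dots,g_{k+n}$, with coefficients independent of $k$, such that $\sigma_k\le0$ along every trajectory of every operator in the class. Its \emph{symbol} $\Psi(z)$ is the value of $\sigma_0$ on the sequences $x_k=N(z)z^k$, $g_k=A(z)z^k$ in $\mathbb C=\R^2$. We write
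\[
\sM(z)=\cM(N(z),A(z)),\qquad \sD(z)=\cD(N(z),A(z)).
\]
For example, \eqref{eq:pair} gives constraints with symbols $-\sM$, $\sD$ and $|z-1|^2\sD$. On a circle $|z|=r$, both $\sM$ and $\sD$ are even trigonometric polynomials in $\arg z$. They are therefore polynomials in
\[
t=|z-1|^2\in[(1-r)^2,(1+r)^2],
\]
of bounded degree and with coefficients continuous in $(r,\mu)$.

\begin{theorem}[After \cite{mr,blr}]\label{thm:iqc}
Suppose that all roots of $A-\mu N$ lie in $|z|<r$. Suppose also that there are constraints with symbols $\Psi_1,\Psi_2$ such that, on $|z|=r$, we have $\Psi_1\ge0$ everywhere and $\Psi_2>0$ at the zeros of $\Psi_1$. Then $\rho^*\le r$.
\end{theorem}

A proof is given in Appendix~\ref{app:iqc}.

\section{Analysis of First-Order Methods}

We first derive the additional constraints. We then apply them to OGD and to general historical methods.

\subsection{Warm-up: Constraints from Auxiliary Points}

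For $s>0$, define
\[
\Gamma(s)=s+\frac{4R^2}{s}+4(c-\mu)\ \ge\ 4(L-\mu).
\]

\begin{lemma}\label{lem:three}
Let $F$ satisfy \eqref{eq:pair}. For $u,v,y\in\R^d$ and $\lambda\in[0,1]$, put $X=\lambda u+(1-\lambda)v-y$ and $G=\lambda F(u)+(1-\lambda)F(v)-F(y)$. Then for every $s>0$,
\[
\cD(X,G)\le s\,\cM(X,G)+\Gamma(s)\,\lambda(1-\lambda)\,\cM(u-v,F(u)-F(v)).
\]
\end{lemma}

\begin{proof}
Translate the graph so that $y=F(y)=0$, and put $\varepsilon=\lambda(1-\lambda)\cM(u-v,F(u)-F(v))$. For $e\in\R^d$, let $h=F(X+e)$. Since $\cM$ is a quadratic form,
\[
0\le\lambda\cM(X+e-u,h-F(u))+(1-\lambda)\cM(X+e-v,h-F(v))=\cM(e,h-G)+\varepsilon .
\]
Moreover $\|h-c(X+e)\|\le R\|X+e\|$, so
\[
\langle h,e\rangle\le c\langle X+e,e\rangle+\frac s4\|X+e\|^2+\frac{R^2}s\|e\|^2 .
\]
Together these give
\[
0\le\varepsilon+\frac s4\|X\|^2-\left\langle G-\left(c+\frac s2\right)X,e\right\rangle+\frac{\Gamma(s)}4\|e\|^2 .
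\]
Minimizing over $e$ yields $\|G-(c+\frac s2)X\|^2\le\Gamma(s)(\varepsilon+\frac s4\|X\|^2)$, which expands to the claim.
\end{proof}

The lemma gives a test for $\mu I$ to be a worst-case operator. Let $\rho\in(0,1)$ be a root of $A-\mu N$. On $|z|=\rho$ we have $|z-\rho|^2=\rho\,(t-(1-\rho)^2)$, and $\sM$ vanishes at $z=\rho$. Hence
\[
m=\sM/|z-\rho|^2
\]
is a polynomial in $t$.

\begin{proposition}\label{prop:test}
Suppose that $\rho\in(0,1)$ is a root of $A-\mu N$ of maximal modulus and that $(A/N)'(\rho)<0$. If there are $s>0$ and $\gamma>\rho(1-\rho)\Gamma(s)$ such that
\begin{equation}\label{eq:test}
\sD-s\sM-\gamma m>0\quad\text{on }|z|=\rho,
\end{equation}
then $\rho^*=\rho$.
\end{proposition}

\begin{proof}
The operator $\mu I$ gives $\rho^*\ge\rho$. Take $r$ slightly above $\rho$, and put $\tilde\mu=A(r)/N(r)\in(0,\mu)$. Tildes denote the objects defined with $(r,\tilde\mu)$ in place of $(\rho,\mu)$. By continuity, $\gamma>r(1-r)\tilde\Gamma(s)$, and $\sD-s\tilde\sM-\gamma\tilde m>0$ on $|z|=r$.

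Every operator in the class is $\tilde\mu$-strongly monotone. Lemma~\ref{lem:three} with $(u,v,y,\lambda)=(x_k,0,x_{k+1},r)$ therefore gives the constraint
\[
(\cD-s\tilde\cM)(x_{k+1}-rx_k,\ g_{k+1}-rg_k)-\gamma\tilde\cM(x_k,g_k)\le0 .
\]
On $|z|=r$ its symbol is $|z-r|^2(\sD-s\tilde\sM-\gamma\tilde m)$, which is positive except at $z=r$. At that point $-\sM(r)=(\mu-\tilde\mu)N(r)^2>0$. Theorem~\ref{thm:iqc} gives $\rho^*\le r$, and we let $r\downarrow\rho$.
\end{proof}

\subsection{Optimistic Gradient Descent}

We absorb $\eta$ into $F$, so that the parameters of the class become $a=\eta\mu$ and $b=\eta L$. Then $A=z^2-z$ and $N=1-2z$. For $r\in(1/2,1)$, the values of $A/N$ at $r$ and $-r$ are
\[
p(r)=\frac{r(1-r)}{2r-1},\qquad q(r)=\frac{r(1+r)}{2r+1}.
\]
The function $p$ is decreasing and inverts $r_+$, while $q$ is increasing and inverts $r_-$. We have $p(r)<q(r)$ exactly when $r>1/\sqrt2$, and $p(1/\sqrt2)=1/2$.

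\begin{theorem}\label{thm:main}
Consider OGD on $\cC(\mu,L)$ with $a=\eta\mu$ and $b=\eta L\in(0,2/3)$. Let $\rho=\max\{r_+(a),r_-(b)\}$, $p=p(\rho)$ and $q=q(\rho)$, so that $p\le a<b\le q$.
\begin{enumerate}
\item[(i)] In all cases, $\displaystyle\rho\le\rho^*\le\max\left\{\frac{1+a}{1+2a},\,r_-(b)\right\}<\rho+a^2$.
\item[(ii)] Suppose that $\rho=r_+(a)$. Then $\rho^*=\rho$ if
\begin{equation}\label{eq:cond}
\rho\,(q-b)^2>(1-\rho)(q-a)(b-a),
\end{equation}
whereas $\rho^*>\rho$ if $b-a>\rho\,(q-a)$.
\item[(iii)] Suppose that $\rho=r_-(b)$. Then $\rho^*=\rho$ if and only if $\displaystyle\frac1a-\frac1b\le\rho\left(\frac1p-\frac1b\right)$.
\item[(iv)] If $\eta\le 2/(3(L+\sqrt{\mu L}))$, then $\rho^*=\frac12-\eta\mu+\sqrt{\frac14+\eta^2\mu^2}$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. We first record that on $|z|=r$, with $t_0=(1-r)^2$,
\begin{equation}\label{eq:circle}
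\begin{gathered}
|A|^2=r^2t,\qquad |N|^2=2t+2r^2-1,\qquad P:=\re(A\overline N)=\tfrac12(r^2-t)(1-r^2-t),\\
|z-r|^2=r(t-t_0),\qquad |z+r|^2=r((1+r)^2-t).
\end{gathered}
\end{equation}
Also, if $\rho=r_+(a)$ and $\delta=(1-\rho)/\rho$, then $a=\delta/(1-\delta^2)$. Consequently
\begin{equation}\label{eq:easy}
\delta\le a,\qquad \rho\ge\frac1{1+a}\ge1-a,\qquad \frac23(1-a)\le\frac23\rho\le q(\rho)<\frac23 .
\end{equation}
The first lemma treats small learning rates, for both classes.

\begin{lemma}\label{lem:small}
Let $a<1/2$, $\rho=r_+(a)$, $q=q(\rho)$ and $\delta=(1-\rho)/\rho$. Then $\rho^*=\rho$ if there are $s>0$ and $\theta>\delta\,\Gamma(s)/4$ with
\begin{equation}\label{eq:ends}
2\theta>R^2-(a-c)^2,\qquad (q-c)^2-R^2>(s+\theta)(q-a).
\end{equation}
\end{lemma}

\begin{proof}
As $a<1/2$, the root $\rho$ has maximal modulus, and $p'(\rho)<0$. We verify \eqref{eq:test} with $\gamma=4\rho^2\theta>\rho(1-\rho)\Gamma(s)$. By \eqref{eq:circle},
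\[
\sM=\tfrac12(t-t_0)(t+t_0-1-4a),\qquad m=\frac{t+t_0-1-4a}{2\rho},\qquad \sD=|A|^2-2cP+(c^2-R^2)|N|^2 .
\]
Thus $\sD-s\sM-\gamma m$ is concave in $t$, and it is enough to check $z=\pm\rho$. At $z=-\rho$ it equals
\[
N(-\rho)^2\left[(q-c)^2-R^2-(s+\theta)(q-a)\right]>0.
\]
At $z=\rho$ we have $\sM=0$, and $m\le-1/(2\rho)$ because $t_0\le a$. Since $N(\rho)^2=(2\rho-1)^2\le\rho$, the value there is at least $N(\rho)^2[(a-c)^2-R^2+2\theta]>0$.
\end{proof}

The second lemma treats large learning rates. Define
\[
\varphi(r)=\frac r{p(r)}+\frac{1-r}{q(r)}=\frac1{1-r}+\frac1r+\frac2{1+r}-4,
\]
which is strictly increasing on $(1/\sqrt2,1)$.

\begin{lemma}\label{lem:large}
If $r\in(1/\sqrt2,1)$, $q(r)>b$ and $\varphi(r)>1/a$, then $\rho^*\le r$ on $\cC(a,b)$.
\end{lemma}

\begin{proof}
Since $\varphi(r)<1/p(r)$, we have $p(r)<a<q(r)$. Hence both roots of $A-aN$ lie in $|z|<r$.

Put $\nu=1/q(r)$ and $\ell=1/a>\nu$. By \eqref{eq:inv}, $F^{-1}\in\cC(\nu,\ell)$. Apply Lemma~\ref{lem:three} to $F^{-1}$ with
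\[
(u,v,y)=(g_k,g_{k+1},0),\qquad\lambda=\frac r{1+r},\qquad s=\ell\,\frac{1-r}{1+r},\qquad\text{so that}\quad\Gamma=\frac{4\ell}{1-r^2}-4\nu .
\]
After multiplication by $(1+r)^2$, we obtain a constraint with symbol
\[
\Psi=|z+r|^2\left(|N|^2-\ell P-sW\right)-\Gamma\,r\,t\,W,\qquad W=P-\nu|A|^2 .
\]
On $|z|=r$, \eqref{eq:circle} gives
\begin{equation}\label{eq:W}
W=\tfrac12\left((1+r)^2-t\right)(t_1-t),\qquad t_1=\frac{r^2(1-r)}{1+r}.
\end{equation}
Hence $\Psi=|z+r|^2\psi(t)$, where $\psi=|N|^2-\ell P-sW-\frac\Gamma2t(t_1-t)$. Differentiation gives
\[
\psi'(t)=2+2\nu t_1+\ell\,\frac{(1-r)(1+2r)}{1+r}+2t\left(\frac{\ell}{1-r}-2\nu\right)>0\qquad(t\ge0).
\]
So $\psi$ is smallest at $z=r$. There $N/A=\nu+Q$ with $Q=1/p(r)-\nu>0$, and $W=QA^2$. Using $s+\Gamma\frac{(1-r)^2}{4r}=\ell\frac{1-r}r-\nu\frac{(1-r)^2}r$, we find
\[
\frac{\psi(t_0)}{A(r)^2}=(\nu+Q)^2-\ell(\nu+Q)-\left(s+\Gamma\frac{(1-r)^2}{4r}\right)Q=\left(\nu+\frac Qr\right)(\nu+rQ-\ell).
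\]
This is positive because $\nu+rQ=\varphi(r)$. Thus $\Psi>0$ on the circle, except at $z=-r$. At that point the symbol $\sD$ of the original class equals $N(-r)^2q(r)(q(r)-b)>0$, so Theorem~\ref{thm:iqc} applies.
\end{proof}

The third lemma, proved in Appendix~\ref{app:slow}, supplies the nonlinear examples. It gives an operator in the class that agrees, along a whole trajectory, with a diagonal matrix outside the class.

\begin{lemma}\label{lem:slow}
Let $0<\mu<L\le\bar L$ and $\rho\in(0,1)$ satisfy $L-\mu>\rho(\bar L-\mu)$. Let $(r,\mu',L')$ be sufficiently close to $(\rho,\mu,\bar L)$, and let $(u_k,v_k)$ be either of the sequences $(r^k,(-r)^k)$ and $((-r)^k,r^k)$. Then there are $\epsilon>0$ and $H\in\cC(\mu,L)$ on $\R^2$ such that $H(0)=0$ and
\[
H(u_k,\epsilon v_k)=(\mu'u_k,\ L'\epsilon v_k)\qquad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
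The operators $aI$ and $bI$ give $\rho^*\ge\rho$. Since $p<q$, we have $\rho>1/\sqrt2$.

(i) Let $\max\{\frac{1+a}{1+2a},r_-(b)\}<r<1$. Then $r>5/7>1/\sqrt2$, $q(r)>b$, and $\varphi(r)>\frac{2r-1}{1-r}>\frac1a$. Lemma~\ref{lem:large} gives $\rho^*\le r$. The last inequality follows from \eqref{eq:easy} and $\frac{1+a}{1+2a}-\frac1{1+a}<a^2$.

(ii) Here $a=p<1/2$. Assume \eqref{eq:cond}. Put $Q=q-a$, $B=b-a$ and $s=b(Q-B)/(Q+B)>0$. With $c=R=b/2$, we compute
\[
\Gamma(s)=\frac{4B(Q^2+aB)}{Q^2-B^2},\qquad q(q-b)-sQ=\Gamma(s)\frac{(Q-B)^2}{4B}>\frac{\delta\,\Gamma(s)}4\,Q ,
\]
where the last step is \eqref{eq:cond}. So the second inequality in \eqref{eq:ends} holds for $\theta$ slightly above $\delta\Gamma(s)/4$. For the first, $\Gamma(s)\ge4B$ and $a=\delta/(1-\delta^2)\le2\delta$ give $2\theta>aB=R^2-(a-c)^2$. Lemma~\ref{lem:small} yields $\rho^*=\rho$.

Assume instead that $b-a>\rho(q-a)$. Apply Lemma~\ref{lem:slow} with $(\mu,L,\bar L)=(a,b,q)$, with $r$ slightly above $\rho$, and with $(\mu',L')=(p(r),q(r))$. By the definition of $p(r)$ and $q(r)$, the sequence $x_k=(r^k,\epsilon(-r)^k)$ is an OGD trajectory of $H$. Hence $\rho^*\ge r>\rho$.

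(iii) Here $b=q$, and the condition reads $1/a\le\varphi(\rho)$. If it holds, Lemma~\ref{lem:large} applies to every $r\in(\rho,1)$. If it fails, apply Lemma~\ref{lem:slow} to the second sequence, with $(\mu,L,\bar L)=(1/b,1/a,1/p)$, with $r$ slightly above $\rho$, and with $(\mu',L')=(1/q(r),1/p(r))$. Then $H^{-1}\in\cC(a,b)$ has the OGD trajectory $x_k=((-r)^k/q(r),\ \epsilon r^k/p(r))$, so $\rho^*>\rho$.

(iv) Increasing $b$ enlarges the class, so we may assume that $b+\sqrt{ab}=2/3$. Put $y=\sqrt{a/b}\in(0,1)$, so that $a=2y^2/(3(1+y))$. Let $q$ and $\delta$ be evaluated at $r_+(a)$. By \eqref{eq:easy},
\[
q-b\ge\sqrt{ab}\left(1-\tfrac23y\right)>0,\qquad
\delta(q-a)(b-a)\le ab\left(\tfrac23-a\right)(1-y^2)=\tfrac23ab\,(1-2y^2+y^3).
\]
The first inequality shows that $\rho=r_+(a)$. Condition \eqref{eq:cond} now follows from
\[
9\left(1-\tfrac23y\right)^2-6(1-2y^2+y^3)=(1-y)(3-9y+7y^2)+y^3>0. \qedhere
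\]
\end{proof}

\begin{corollary}
For all $\kappa>1$ and $\epsilon\in(0,1)$, the rate $\rho^*$ is strictly smaller than \eqref{eq:ap}. Moreover, $\inf_\eta\rho^*=1-\frac2{3\kappa}+O(\kappa^{-2})$.
\end{corollary}

\begin{proof}
The quantity \eqref{eq:ap} equals $1-a\epsilon$, with $\epsilon=1-3b/2$. If $b\le1/3$, part (iv) gives $\rho^*\le1-a+a^2<1-a\epsilon$. If $b>1/3$, then $(1+2a)\epsilon<1+b/2-3b^2<1$, so $\frac{1+a}{1+2a}<1-a\epsilon$. By convexity $r_-(b)\le3b/2=1-\epsilon<1-a\epsilon$, and part (i) applies.

Convergence requires $b<2/3$, and then $\rho^*\ge1-a>1-\frac2{3\kappa}$. Part (i) with $b=\frac23(1-1/\kappa)$ gives the matching upper bound.
\end{proof}

For every $\kappa>1$, parts (ii) and (iii) show that $\rho^*>\rho$ in a neighborhood of the learning rate at which $r_+(a)=r_-(b)$. The next proposition, proved in Appendix~\ref{app:barrier}, shows that this is a nonlinear effect. It also shows that the exact rate $r_+(a)$ cannot be derived from pairwise inequalities between the iterates and the solution, whatever lags are used.

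\begin{proposition}\label{prop:barrier}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] For every linear $F\in\cC(a,b)$, the OGD iteration has spectral radius at most $\rho$.
\item[(ii)] If $\rho=r_+(a)$, there are $r>\rho$ and a sequence $(x_k,g_k)$ with $A(S)x=N(S)g$ and $\|x_k\|\ge r^k$, such that any two of the pairs $(0,0),(x_0,g_0),(x_1,g_1),\dots$ satisfy both inequalities in \eqref{eq:pair}.
\end{enumerate}
\end{proposition}

\subsection{Optimistic Gradient Descent without Co-coercivity}

\begin{theorem}\label{thm:lip}
If $0<\eta\le1/(\sqrt3L+3\mu)$, then the rate of OGD on $\cL(\mu,L)$ is
\[
\rho^*=\tfrac12-\eta\mu+\sqrt{\tfrac14+\eta^2\mu^2}.
\]
\end{theorem}

\begin{proof}
We have $\sqrt3b\le1-3a$, and hence $a<1/4$. Apply Lemma~\ref{lem:small} with $c=0$, $R=b$, $s=2\delta$ and $\theta=b^2/2$. Then $\delta\Gamma(s)/4=b^2/2+\delta(\delta-2a)/2<\theta$, and $2\theta>b^2-a^2$. By \eqref{eq:easy},
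\begin{align*}
q^2-b^2-(s+\theta)(q-a)&\ge\tfrac49(1-a)^2-\tfrac43b^2-\tfrac43a+2a^2\\
&\ge\tfrac49\left((1-a)^2-(1-3a)^2\right)-\tfrac43a+2a^2=\tfrac29a(2-7a)>0. \qedhere
\end{align*}
\end{proof}

The coefficient $\sqrt3$ cannot be reduced. For $b>1/\sqrt3$, the polynomial $A-ibN$ has the root $\frac12-i(b+\sqrt{b^2-1/4})$, whose modulus exceeds one. By continuity, OGD diverges on multiplication by $a+i\sqrt{b^2-a^2}$ when $a$ is small.

\subsection{Historical Methods}

Fix $L$ and a historical method, and suppose that
\[
K(z)=\frac{\alpha}{1-z}+K_0(z),
\]
where $\alpha>0$ and all poles of $K_0$ lie in $|z|<1$. On the unit circle define $\vartheta(z)=\alpha/2+\re K_0(z)$, which equals $\re K(z)$ for $z\ne1$. For small $w\in\mathbb C$, let $\zeta(w)$ be the root of $A-wN$ near $1$.

The condition $\vartheta\le1/L$ is necessary for convergence on $\cC(\mu,L)$ for all $\mu$. Indeed, if $\vartheta(z)>1/L$ at some $z\neq1$, then multiplication by $1/K(z)$ lies in the class for small $\mu$ and has the trajectory $z^k$. Under the strict form of this condition and one nondegeneracy assumption, linear analysis is exact on all sufficiently ill-conditioned classes.

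\begin{theorem}\label{thm:hist}
Suppose that $\vartheta<1/L$ on the unit circle and that $\vartheta(1)\ne0$. Then there is $\mu_0>0$ such that for all $\mu\in(0,\mu_0)$, the rate on $\cC(\mu,L)$ is exactly
\[
\rho^*=\begin{cases}\zeta(\mu)&\text{if }\vartheta(1)<0,\\ |\zeta(w_\mu)|&\text{if }\vartheta(1)>0,\end{cases}
\]
with $w_\mu$ as in \eqref{eq:corner}. In particular, $\rho^*=1-\alpha\mu\min\{1,\,1-L\vartheta(1)\}+O(\mu^2)$.
\end{theorem}

\begin{proof}
Multiplication by $\mu$ and by $w_\mu$ gives the lower bounds. From $K(e^{-y})=\alpha/y+\vartheta(1)+O(y)$ we get $\log\zeta(w)=-\alpha w-\alpha\vartheta(1)w^2+\cdots$, a power series with real coefficients. We have $\re w_\mu^2=-\mu L+2\mu^2$, while $\re w_\mu^3$ and $|w_\mu|^4$ are $O(\mu^2)$. Hence
\begin{equation}\label{eq:exp}
\zeta(\mu)=1-\alpha\mu+O(\mu^2),\qquad|\zeta(w_\mu)|=1-\alpha\mu(1-L\vartheta(1))+O(\mu^2).
\end{equation}
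For small $\mu$, the other roots of $A-\mu N$ stay in a fixed disk of radius less than one. Write $A=(z-1)A_1$. At $(r,\mu)=(1,0)$ the two symbols are
\begin{equation}\label{eq:limit}
\sM=t\,|A_1|^2\vartheta,\qquad\sD=t\,|A_1|^2(1-L\vartheta),\qquad t\in[0,4].
\end{equation}

\emph{Case $\vartheta(1)<0$.} We apply Proposition~\ref{prop:test} with $\rho=\zeta(\mu)$, noting that $(A/N)'(1)=-1/\alpha<0$. As $\mu\to0$, the left side of \eqref{eq:test} converges coefficientwise to
\[
|A_1|^2\left[t(1-L\vartheta)-st\vartheta-\gamma\vartheta\right].
\]
The term $t(1-L\vartheta)$ is positive except at $t=0$, where $-\vartheta>0$. So we can fix a small $\gamma>0$, and then a small $s>0$, that make the limit positive on $[0,4]$. For small $\mu$, both \eqref{eq:test} and $\gamma>\rho(1-\rho)\Gamma(s)$ then hold.

\emph{Case $\vartheta(1)>0$.} Put $r_\mu=|\zeta(w_\mu)|<1$ and $t_\mu=|\zeta(w_\mu)-1|^2$. Both inequalities in \eqref{eq:pair} are tight for multiplication by $w_\mu$. On $|z|=r_\mu$ we can therefore write
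\[
\sM=(t-t_\mu)M_\mu(t),\qquad\sD=(t-t_\mu)D_\mu(t)
\]
with polynomials $M_\mu,D_\mu$. By \eqref{eq:limit}, these converge coefficientwise to $|A_1|^2\vartheta$ and $|A_1|^2(1-L\vartheta)>0$. So for small $\mu$, on $[0,4]$, we have $D_\mu>0$, and $h_\mu=M_\mu/D_\mu$ satisfies $|h_\mu'|<C$ with $C$ independent of $\mu$. Also $h_\mu(t_\mu)$ has a positive limit and $t_\mu\to0$, so $h_\mu(t_\mu)\ge Ct_\mu$ for small $\mu$. Hence
\[
\Psi_\mu=(h_\mu(t_\mu)-Ct_\mu)\,\sD+C\,t\,\sD-\sM
\]
is the symbol of a constraint. On $|z|=r_\mu$,
\[
\Psi_\mu=D_\mu(t)\,(t-t_\mu)\left[C(t-t_\mu)-h_\mu(t)+h_\mu(t_\mu)\right]\ge0,
\]
with equality only at $\zeta(w_\mu)$ and its conjugate.

Now fix a small $\mu$, and take $\mu'$ slightly below it. The constraint with symbol $\Psi_{\mu'}$ is valid on $\cC(\mu,L)\subset\cC(\mu',L)$. At its zeros on $|z|=r_{\mu'}$ we have $-\sM=(\mu-\mu')|N|^2>0$. By \eqref{eq:exp} and continuity, $\zeta(\mu)<r_{\mu'}$. Theorem~\ref{thm:iqc} gives $\rho^*\le r_{\mu'}$, and we let $\mu'\uparrow\mu$.
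\end{proof}

As an example, consider generalized OGD \cite{mop,ap}, $x_{k+1}=x_k-(\alpha+\beta)F(x_k)+\beta F(x_{k-1})$ with $\beta\ge0$. Here $K_0=-\beta/z$, so the theorem applies whenever $\alpha+2\beta<2/L$ and $\alpha\ne2\beta$. For $\alpha=1/L$ and $\beta=\epsilon/(2L)$, with $\epsilon\in(0,1)$, it gives $\rho^*=1-\frac{1+\epsilon}{2\kappa}+O(\kappa^{-2})$.

The theorem can also be used to design a method. The idea of enlarging a stability disk by placing an additional pole near $1$ goes back to work on multistep methods for differential equations \cite{jn}.

\begin{theorem}\label{thm:opt}
For each fixed $\lambda\in(0,1)$, the method
\[
x_{k+1}=x_k+\lambda(x_k-x_{k-1})-\frac{1+\lambda}{L}F(x_k)+\frac{1-\lambda+2\lambda^2}{L}F(x_{k-1})
\]
has rate $\rho^*=1-2\lambda/\kappa+O_\lambda(\kappa^{-2})$ on $\cC(\mu,L)$. Every historical method has $\rho^*\ge\frac{\kappa-1}{\kappa+1}$. Hence the infimum of $\rho^*$ over all historical methods is $1-(2+o(1))/\kappa$ as $\kappa\to\infty$.
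\end{theorem}

\begin{proof}
The transfer function satisfies $LK(z)=\frac{2\lambda}{1-z}+\frac{1-\lambda}{\lambda-z}$. On the unit circle $\re\frac1{\lambda-z}\le\frac1{1+\lambda}$, so $L\vartheta\le\lambda+\frac{1-\lambda}{1+\lambda}<1$. Also $L\vartheta(1)=\lambda-1<0$. Theorem~\ref{thm:hist} applies with $\alpha=2\lambda/L$.

The lower bound is the disk bound of Azizian et al.\ \cite{azizian}; we include a short proof. Suppose that $\rho^*<r<1$, and put $h=(L+\mu)/2$. Multiplication by any $w$ with $|w-h|\le(L-\mu)/2$ is in the class, so $A-wN$ has no root in $|z|\ge r$. Thus $U=\frac{L-\mu}2\,N/(A-hN)$ is analytic with $|U|<1$ on $|z|\ge r$, and $U(\infty)=0$. The Schwarz lemma gives $\frac{\kappa-1}{\kappa+1}=|U(1)|\le r$. For the last statement, let $\kappa\to\infty$ and then $\lambda\to1$.
\end{proof}

\section{Future Directions}

Constraints from auxiliary points give exact rates in settings where pairwise inequalities cannot. Several questions remain open:
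\begin{itemize}
\item What is the exact rate of OGD where nonlinear operators are slowest, and where does that regime begin? Theorem~\ref{thm:main}(ii) leaves a gap between its two conditions.
\item Does Theorem~\ref{thm:hist} extend to $\vartheta(1)=0$, and how large can $\mu_0$ be?
\item On $\cL(\mu,L)$, OGD attains the constant $1/\sqrt3$, while the lower bound of \cite{sa} allows $4/(3\sqrt3)$. What is the optimal constant for nonlinear operators?
\item Which of these rates survive projections or noise?
\end{itemize}

\appendix

\section{Background on Nonlinear Control Theory}\label{app:iqc}

We prove Theorem~\ref{thm:iqc} by the homotopy method of \cite{mr}. By compactness, $\Psi=\Psi_1+\epsilon\Psi_2$ is positive on $|z|=r$ for some $\epsilon>0$. Let $\sigma_k\le0$ be the corresponding constraint, and let $X_k=(x_k,\dots,x_{k+T-1})$ be the state. The constants below do not depend on $F$, $d$ or $X_0$.

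\paragraph{A uniform bound on summable trajectories.} Consider a trajectory for which the sums $E_k=\sum_{j\ge k}r^{-2j}\|X_j\|^2$ are finite. Choose real polynomials with $UA+VN=1$, and put $\xi=U(S)g+V(S)x$. The recursion gives $x=N(S)\xi$ and $g=A(S)\xi$. Hence $\sigma_k$ is a fixed quadratic form in $\xi_k,\dots,\xi_{k+n+T}$.

Set $\xi_k=0$ for $k<0$, and use this form to define $\sigma_k$ for all $k\in\mathbb Z$. Let $\hat\xi$ be the Fourier transform of the square-summable sequence $r^{-k}\xi_k$. Parseval's identity gives
\[
\sum_{k\in\mathbb Z}r^{-2k}\sigma_k=\frac1{2\pi}\int_{-\pi}^{\pi}\Psi(re^{i\omega})\|\hat\xi(\omega)\|^2\,d\omega\ge\min_{|z|=r}\Psi(z)\sum_{k\ge0}r^{-2k}\|\xi_k\|^2 .
\]
On the left, the terms with $k\ge0$ are nonpositive. At most $n+T$ other terms are nonzero, and they are $O(\|X_0\|^2)$ because $\|F(x)\|\le L\|x\|$. Since $x=N(S)\xi$, we conclude that $E_0\le C\|X_0\|^2$ for some $C>1$. Applying this to the shifted trajectory gives $E_k\le C(E_k-E_{k+1})$. Therefore
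\begin{equation}\label{eq:uniform}
\|X_k\|^2\le C(1-1/C)^k\,r^{2k}\|X_0\|^2 .
\end{equation}

\paragraph{All trajectories are summable.} For $\tau\in[0,1]$, the operator $F_\tau=(1-\tau)\mu I+\tau F$ lies in the class. Call $\tau$ \emph{good} if $E_0<\infty$ for every trajectory of $F_\tau$. The assumption on the roots says that $0$ is good. By \eqref{eq:uniform}, there is an integer $j\ge1$ such that $\|X_j\|\le\frac14r^j\|X_0\|$ for all good $\tau$ and all $X_0$.

The operators $F_\tau$ are $L$-Lipschitz, and $\|F_\tau(x)-F_{\tau'}(x)\|\le2L|\tau-\tau'|\,\|x\|$. So their $j$-th states from a common $X_0$ differ by at most $C_j|\tau-\tau'|\,\|X_0\|$. If $\tau$ is good and $|\tau-\tau'|\le r^j/(4C_j)$, then $\|X_j\|\le\frac12r^j\|X_0\|$ for every trajectory of $F_{\tau'}$. Iterating this bound shows that $\tau'$ is good. After finitely many steps we reach $\tau=1$, so \eqref{eq:uniform} holds for $F$. \qed

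\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:slow}}\label{app:slow}

Fix $\tau>0$ with $\frac{\bar L-\mu}{L-\mu}<1+2\tau<\frac1\rho$, and put
\[
B=\frac{L'-\mu'}{1+2\tau},\qquad \Lambda=\frac{1+r}{1-r}.
\]
Restrict $(r,\mu',L')$ to a compact neighborhood of $(\rho,\mu,\bar L)$ on which
\[
0<r<1,\qquad 0<\mu'<\mu'+B<L,\qquad 1+\tau-\tau\Lambda=\frac{1-r(1+2\tau)}{1-r}>0 .
\]
All constants below are uniform on this neighborhood.

Let $Z$ be the piecewise linear interpolant of $Z(r^k)=(-r)^k$, $k\ge0$, with $Z(0)=0$, extended by constants outside $[0,1]$. It is $\Lambda$-Lipschitz. Take $(\phi_1,\phi_2)=(Z,|\cdot|)$ for the first sequence and $(\phi_1,\phi_2)=(|\cdot|,Z)$ for the second. In both cases $v_k=\phi_1(u_k)$ and $u_k=\phi_2(v_k)$, and the Lipschitz constants satisfy $\Lambda_1\Lambda_2=\Lambda$. With $E=2B\tau\Lambda_1/\Lambda_2$, define
\[
f_1(u,v)=E(1+\tau)\left[u-\phi_2\!\left(\frac{v+\tau\phi_1(u)}{1+\tau}\right)\right],\qquad f_2(u,v)=B\,(v+2\tau\phi_1(u)).
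\]
Then $f_1(u_k,v_k)=0$ and $f_2(u_k,v_k)=(L'-\mu')v_k$.

Let $\Delta$ denote the increment between two points, and put $y=\Delta v+\tau\Delta\phi_1$. We have
\[
\Delta f_1\,\Delta u\ge E(1+\tau)(\Delta u)^2-E\Lambda_2|y|\,|\Delta u|,\qquad
\Delta f_2\,\Delta v=B\left(y^2-\tau^2(\Delta\phi_1)^2\right).
\]
Adding these and using $|\Delta\phi_1|\le\Lambda_1|\Delta u|$ gives
\[
\Delta f_1\,\Delta u+\Delta f_2\,\Delta v\ge B\left(|y|-\tau\Lambda_1|\Delta u|\right)^2+E(1+\tau-\tau\Lambda)(\Delta u)^2 .
\]
Since $|\Delta v|\le|y|+\tau\Lambda_1|\Delta u|$, the right side is at least $\chi((\Delta u)^2+(\Delta v)^2)$ for a constant $\chi>0$.

For $\epsilon\in(0,1]$, define $H$ by
\[
H(u,\epsilon v)=\mu'\,(u,\epsilon v)+\left(\epsilon^2f_1(u,v),\ \epsilon f_2(u,v)\right).
\]
This operator takes the required values, and it is $(\mu'+\chi\epsilon^2)$-strongly monotone. It differs from $\operatorname{diag}(\mu',\mu'+B)$ by an $O(\epsilon)$-Lipschitz map, and both diagonal entries lie in a compact subset of $(0,L)$. So we can fix one $\epsilon$ for the whole neighborhood such that $H-\frac L2I$ is $\frac L2$-Lipschitz, which is co-coercivity. Finally, shrink the neighborhood so that $\mu'+\chi\epsilon^2\ge\mu$. \qed

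\subsection{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

(i) Every eigenvalue $w$ of $F$ satisfies $\re w\ge a$ and $|w|^2\le b\re w$. Suppose that $A-wN$ has a root $z$ of modulus $r>\rho$. By Theorem~\ref{thm:main}(i), $r<1$. Since $q(r)>b$, the quantity $W$ in \eqref{eq:W} is positive at $z$, so $t<t_1<1-r^2<r^2$. On this range, \eqref{eq:circle} shows that $P/|N|^2$ decreases in $t$, and its value at $t_0$ is $p(r)$. Hence $\re w=P/|N|^2\le p(r)<a$, a contradiction.

(ii) Take $x_k=(r^k,\epsilon(-r)^k)$ and $g_k=\operatorname{diag}(p(r),q(r))\,x_k$, which satisfy the recursion. Every $x_k$ and every $x_k-x_l$ is a multiple of $(1,\epsilon y)$ for some $y$ with $1\le|y|\le\frac{1+r}{1-r}$. The inequalities \eqref{eq:pair} thus reduce to
\[
p(r)-a+\epsilon^2y^2(q(r)-a)\ge0,\qquad p(r)(p(r)-b)+\epsilon^2y^2q(r)(q(r)-b)\le0 .
\]
At $r=\rho$ we have $p(r)=a<b\le q(r)$. For small $\epsilon>0$, both inequalities then hold strictly and uniformly in $y$. They therefore still hold for $r$ slightly above $\rho$. \qed

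\end{document}
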